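# Label-NTK Alignment as a Sampling Law and the Exact Training Curve in the NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Marreddy and Liu observed that the squared projections of the labels onto the eigenvectors of the Neural Tangent Kernel (NTK) matrix are proportional to the squared eigenvalues. Their theory gives an upper bound for an eigenvector created by two nearly identical inputs. We prove that random sampling alone produces this law, with matching upper and lower bounds.

For every bounded kernel, data distribution and square-integrable label function, we show that the expected label energy in a spectral window is its population value plus an explicit term quadratic in the eigenvalues, up to a non-asymptotic error. We then assume a pointwise power law of exponent $q$, which deep ReLU networks on the sphere satisfy. Smooth labels have alignment exponent exactly two on a constant fraction of the spectrum, and no nonzero labels have a larger exponent.

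We deduce the expected training loss of gradient descent up to a factor $1+o(1)$, uniformly over all labels and for $t=o(n^q)$, with no alignment hypothesis. Both the training and the test loss contain a term of order at least $n^{-1}t^{-(2-1/q)}$ that no smoothness of the labels removes.

## 1 Introduction

Gradient descent on a very wide network is governed by the NTK matrix $K$ of the training inputs [12, 16]. If $K$ has eigenpairs $(\hat\lambda_i,\mathbf v_i)$, each step multiplies the component of the residual along $\mathbf v_i$ by $1-\eta\hat\lambda_i$. Classical guarantees such as [11] keep only the smallest eigenvalue and are far too slow. To follow the real training curve, one must know how the labels are spread over the eigenvectors [2].

Marreddy and Liu [18] measured this spread on random batches, for fully connected and convolutional networks, before and during training. Outside the top few eigenvalues, the label vector $\mathbf y$ and the residual $\mathbf r$ obeyed
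$$(\mathbf v_i^\top\mathbf y)^2\sim\hat\lambda_i^2,\qquad(\mathbf v_i^\top\mathbf r)^2\sim\hat\lambda_i .$$
They call these relations *Label-NTK alignment* and *Residual-NTK alignment*. They explain the first by close pairs of inputs with similar labels, and they assume the second in their convergence theorem.

Much remains unexplained. A close pair accounts for one small eigenvalue and gives only an upper bound on the projection. The population coefficients of the labels do not single out the exponent two either, since for smooth labels they decay faster than every power of the eigenvalues. This leads to our question:

*Why is the exponent two, and what is the training curve when no alignment is assumed?*

The answer lies in the sampling. Let $T$ be the integral operator of the kernel, with eigenpairs $(\lambda_j,e_j)$, and write a smooth label function as $y=Tg$. The integral $Tg$ differs from its Monte Carlo approximation by the kernel applied to sampling noise. In direction $e_j$ this error has size $\lambda_j/\sqrt n$, and squaring gives the exponent two. The difficulty is that the same noise determines the eigenvectors.

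**Theorem 1.1** (Informal version of Theorems 3.3, 3.5 and 4.1). *After averaging over a spectral window at scale $\lambda$,*
$$\mathbb E(\mathbf v_j^\top\mathbf y)^2\approx n\langle y,e_j\rangle^2+c_j\lambda_j^2,\qquad c_j=\mathbb E[g^2e_j^2],\quad g=(T+\lambda)^{-1}y.\tag{1}$$
*Under a pointwise power law of exponent $q$, for all labels and $1\le\eta t=1/\lambda\ll n^q$, the expected training loss is*
$$(1+o(1))\Big[\|(I-\eta T)^ty\|^2+\frac1n\sum_jc_j\lambda_j^2(1-\eta\lambda_j)^{2t}\Big].$$

**Our contributions.**

- We prove (1) with a non-asymptotic error bound. It needs no assumption on the architecture, and no Gaussianity or independence of the features.
- We prove two-sided Label-NTK alignment for smooth labels, identify its constant, and show that two is the largest possible exponent. The same theorem gives the residual exponent $1+2/d$ for ReLU networks on $\mathbb S^{d-1}$.
- We determine the training curve and the time complexity. Labels that population gradient descent fits exponentially fast show a long polynomial tail on a sample.
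- We prove that the test loss has the same tail.

### 1.1 Related works

**Alignment and sample eigenvectors.** Braun, Buhmann and Müller [7] bounded label projections from above by eigenvalues, up to additive errors, for labels in the range of $T$. In special regimes the exponent two can be read from known formulas for sample eigenvectors. These cover a fixed eigenvector as $n\to\infty$ [1, 10], and features with independent coordinates in proportional dimension [15]. Relative perturbation theory [13] treats growing indices under eigenvalue gap conditions. Our first-order term is the classical one. What is new is its validity for general features, without gaps, in windows holding up to $o(n)$ eigenvalues.

**Loss curves.** Population curves for wide networks were derived in [23]. For Gaussian-type features, [6, 9] found that the noiseless error of ridge regression saturates at $n^{-2q}$. Velikanov, Panov and Yarotsky [22] extended this to spectral algorithms in a Gaussian model and a lattice model. Mean-field equations for the dynamics, including $1/n$ corrections, appear in [5]. Cheng [8] gives dimension-free deterministic approximations for the risk of spectral filters.

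For general kernels, gradient descent is regarded as free of saturation [3]. The closest result is that of Li, Gan, Shi and Lin [17], whose use of contour integrals we follow. They obtain the exact test curve under label noise, whose variance hides the term found here. The time exponent $2-1/q$ is known for stochastic gradient descent [21], where it comes from fresh noise at every step. Here it arises in full-batch training.

## 2 Background

Let $\mu$ be a probability measure on an input space. Let $\mathcal K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into a real separable Hilbert space $\mathcal H$, scaled so that $\|\phi(x)\|\le1$. For the NTK, $\phi(x)$ is the gradient of the output with respect to the parameters.

The labels are given by $y\in L^2(\mu)$, and $x_1,\dots,x_n$ are drawn independently from $\mu$. For a function $u$, we write $\|u\|$ for its $L^2(\mu)$ norm, $\mathbf u=(u(x_i))_{i\le n}$, and $\|\mathbf u\|_n^2=\frac1n\sum_i|u(x_i)|^2$.

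**Kernel matrix and integral operator.** We normalize $K_{ik}=\mathcal K(x_i,x_k)/n$, with eigenvalues $\hat\lambda_i$ and orthonormal eigenvectors $\mathbf v_i\in\mathbb R^n$. The operator $Tu=\int\mathcal K(\cdot,x)u(x)\,d\mu(x)$ has positive eigenvalues $\lambda_j$ with orthonormal eigenfunctions $e_j$. Both spectra lie in $[0,1]$. We write $y_{\le s}$ for the projection of $y$ onto the spectral subspace of $T$ for $[0,s]$.

**Gradient descent.** In the infinite-width limit [12, 16], training on the square loss is the iteration
$$f_{t+1}=f_t-\frac\eta n\sum_i\big(f_t(x_i)-y(x_i)\big)\mathcal K(\cdot,x_i).$$
We take $0<\eta\le1/4$ and $f_0=0$. For another initial function, replace $y$ by $y-f_0$. The training loss, the test loss and the loss with infinite data are
$$\mathcal L_n(t)=\|(I-\eta K)^t\mathbf y\|_n^2,\qquad\mathcal L_{\rm test}(t)=\|f_t-y\|^2,\qquad\mathcal L_\infty(t)=\|(I-\eta T)^ty\|^2 .$$

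**Leverage.** With $\Sigma=\mathbb E[\phi\otimes\phi]$, define
$$\ell_s(x)=\langle\phi(x),(\Sigma+s)^{-1}\phi(x)\rangle=\sum_j\frac{\lambda_je_j(x)^2}{\lambda_j+s},\qquad N(s)=\operatorname{ess\,sup}\ell_s,\qquad\Gamma(\lambda)=\sum_{l\ge0}N(2^l\lambda).$$
Pointwise statements are meant $\mu$-almost everywhere. We always have $N(s)\le1/s$ and $\Gamma(\lambda)\le2/\lambda$. Our main theorem needs nothing more. Its applications use a pointwise form of the eigenvalue power law assumed in [18].

**Assumption 2.1** (Pointwise power law). There are $q>1$ and $A\ge1$ such that $A^{-1}s^{-1/q}\le\ell_s(x)\le As^{-1/q}$ for all $0<s\le1$.

**Proposition 2.2** (Corollaries 2 and 3 of [4]). *Consider an infinitely wide, fully connected, bias-free ReLU network with at least two hidden layers. Let $\mu$ be uniform on $\mathbb S^{d-1}$, $d\ge3$. On spherical harmonics of degree $k\to\infty$, the NTK has eigenvalue of order $k^{-d}$. The covariance of the output at Gaussian initialization has eigenvalue of order $k^{-d-2}$.*

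Both kernels are power series in $\langle x,x'\rangle$ with nonnegative coefficients. Positivity at degree $k+2$ therefore implies positivity at degree $k$, so no eigenvalue vanishes.

By the addition theorem, $\ell_s$ is constant and of order $\sum_{k\ge1}k^{d-2}/(1+sk^d)$. Hence Assumption 2.1 holds with $q=d/(d-1)$. It also holds for any input density between $1/a$ and $a$, because such a density changes the quadratic form $\Sigma+s$ by a factor of at most $a$.

## 3 The Sampling Law and the Two Alignments

### 3.1 The sampling law

We measure alignment through the quantities
$$\|\psi(K)\mathbf y\|_n^2=\frac1n\sum_i\psi(\hat\lambda_i)^2(\mathbf v_i^\top\mathbf y)^2 .$$
One class of functions $\psi$ covers both spectral windows and gradient descent.

**Definition 3.1.** Let $0<\lambda\le1$. For $z\in\mathbb C\setminus[0,1]$, put
$$D(z)=1+\frac{|z+\lambda|}\lambda+\max_{s\in[0,1]}\frac{s+\lambda}{|s-z|}.$$
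A function $\psi:[0,1]\to\mathbb R$ is a *$(\lambda,B)$-filter* if $\psi(s)=\int(s-z)^{-1}\omega(dz)$ for a complex measure $\omega$ on $\mathbb C\setminus[0,1]$ with $\int D^3\,d|\omega|\le B\lambda$.

Every such filter satisfies $|\psi(s)|\le B\lambda/(s+\lambda)$.

**Lemma 3.2.** *(a) If $\lambda=1/(\eta t)\le1$, then $(1-\eta s)^t$ is a $(\lambda,B)$-filter with an absolute constant $B$. (b) If $\chi\in C_c^\infty(\mathbb R)$, then $\chi(s/\lambda)$ is a $(\lambda,B)$-filter with $B$ depending only on $\chi$.*

The proof is in Appendix A.1. Given $y$ and $\lambda$, let $g=(T+\lambda)^{-1}y$ and $c_j=\mathbb E[g^2e_j^2]$. The *population term* and the *sampling term* are
$$P=\|\psi(T)y\|^2,\qquad V=\frac1n\sum_jc_j\lambda_j^2\psi(\lambda_j)^2 .$$
The error is expressed through
$$\theta=\frac{N(\lambda)}n,\qquad\rho=\lambda^2\|(T+\lambda)^{-2}y\|,\qquad\sigma^2=\frac{\lambda^2}n\,\mathbb E[g^2\ell_\lambda].$$

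**Theorem 3.3** (Sampling law). *There is an absolute constant $C$ with the following property. For every kernel and distribution as in Section 2, every $y\in L^2(\mu)$, every $(\lambda,B)$-filter $\psi$ and every $n\ge C(1+\Gamma(\lambda))$,*
$$\Big|\big(\mathbb E\|\psi(K)\mathbf y\|_n^2\big)^{1/2}-(P+V)^{1/2}\Big|\le CB\sqrt\theta\,(\rho+\sigma).$$

The proof is in Appendices A.2 and A.3. To apply the theorem, put $b=\lambda\|g\|$. The definitions and the spectral theorem give, for every $M>0$,
$$P\le B^2b^2,\qquad V\le B^2\sigma^2,\qquad\sigma^2\le\theta b^2,\qquad\rho\le b,\qquad\rho\le\|y_{\le M\lambda}\|+b/M.\tag{2}$$

*Remark.* For $\lambda\ge3C/n$, the condition on $n$ holds for every kernel. In particular, $\mathcal K$ may be the NTK of a finite network at any stage of training, with $\mu$ uniform on the training set and the sample a batch drawn with replacement. So the mechanism survives feature learning, in line with the persistence reported in [18].

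### 3.2 Label-NTK alignment

For the rest of the main text, Assumption 2.1 is in force. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $A$ and $q$ unless stated otherwise. We have $\Gamma(\lambda)\le C\lambda^{-1/q}$ and $\theta\asymp\lambda^{-1/q}/n$. Theorem 3.3 therefore applies for $Cn^{-q}\le\lambda\le1$.

**Lemma 3.4.** *There is $\delta=\delta(A,q)\in(0,1)$ such that every $(\lambda,B)$-filter with $|\psi|\ge c_0>0$ on $[\delta\lambda,\lambda]$ satisfies*
$$\sum_j\lambda_j^2\psi(\lambda_j)^2e_j(x)^2\asymp\lambda^{2-1/q},\qquad\text{and hence}\qquad V\asymp\theta b^2 .$$
*Here the constants also depend on $B$ and $c_0$.*

*Proof.* The sum is at most $B^2\lambda^2\ell_\lambda(x)$, which gives the upper bound.

For the lower bound, let $s=(8A^2)^{-q}\lambda$ and split the series for $\ell_s(x)$. The terms with $\lambda_j>\lambda$ contribute at most $2\ell_\lambda(x)\le s^{-1/q}/(4A)$. The terms with $\lambda_j<u$ contribute at most $(2u/s)\ell_u(x)\le2A(u/s)^{1-1/q}s^{-1/q}$. This is at most $s^{-1/q}/(4A)$ when $u=\delta\lambda$ and $\delta$ is small. Therefore $\sum_{\delta\lambda\le\lambda_j\le\lambda}e_j(x)^2\ge s^{-1/q}/(2A)\ge\lambda^{-1/q}$.

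Integrating against $g^2/n$ gives the claim on $V$. ∎

Fix a smooth window $0\le\chi\le1$ that equals $1$ on $[\delta,1]$ and is supported in $[\delta/2,2]$. Define the *alignment ratio* and a probability measure $\mu_\lambda$ by
$$\mathcal A_\lambda=\frac{\mathbb E\sum_i\chi(\hat\lambda_i/\lambda)^2(\mathbf v_i^\top\mathbf y)^2}{\mathbb E\sum_i\chi(\hat\lambda_i/\lambda)^2\hat\lambda_i^2},\qquad\frac{d\mu_\lambda}{d\mu}=\frac{\sum_j\chi(\lambda_j/\lambda)^2\lambda_j^2e_j^2}{\sum_j\chi(\lambda_j/\lambda)^2\lambda_j^2}.$$
By Lemma 3.4, $d\mu_\lambda/d\mu\asymp1$. In this notation, Label-NTK alignment says that $\mathcal A_\lambda$ stays bounded above and below as $\lambda$ varies.

**Theorem 3.5** (Label-NTK alignment).

*(a) No labels exceed the exponent two. For every $y\in L^2(\mu)$ and $Cn^{-q}\le\lambda\le1$,*
$$\mathbb E\sum_{\hat\lambda_i\le\lambda}(\mathbf v_i^\top\mathbf y)^2\ \ge\ c\|y\|^2\lambda^{2-1/q}\ \ge\ \frac c{2A}\|y\|^2\;\mathbb E\sum_{\hat\lambda_i\le\lambda}\hat\lambda_i^2 .$$

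*(b) Smooth labels attain it. Fix $y=Tg_*\ne0$ with $g_*\perp\ker T$, and put*
$$\kappa=\lambda+\frac{\lambda^{-1/q}}n+n\lambda^{1/q-2}\|y_{\le2\lambda}\|^2 .$$
*As $\kappa\to0$,*
$$\mathcal A_\lambda=\int g_*^2\,d\mu_\lambda+o(1).$$
*In particular, $\mathcal A_\lambda\asymp\|g_*\|^2$ whenever $\kappa$ is below a positive threshold independent of $n$ and $\lambda$.*

The proof is in Appendix A.4. Two examples show the range of (b).

- Let $y$ be a finite combination of the $e_j$. The last term of $\kappa$ vanishes for small $\lambda$, so the law holds for $C_yn^{-q}\le\lambda\le c_y$. The window at scale $\lambda$ holds on the order of $\lambda^{-1/q}$ eigenvalues. The range thus runs from just past the top few eigenvalues to a constant fraction of all $n$.
- In the setting of Proposition 2.2, let $y\ne0$ be any $C^\infty$ function. Then $\|y_{\le s}\|$ decays faster than every power of $s$, and $\mu_\lambda=\mu$. For any fixed $a>0$, we get $\mathcal A_\lambda\to\|T^{-1}y\|^2$ throughout $n^{-q}\ll\lambda\le n^{-a}$.

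### 3.3 Residual-NTK alignment

A random initial function is rough enough for the population term of (1) to dominate. This accounts for the second exponent.

**Theorem 3.6.** *Let $f_0=\sum_j\sqrt{\nu_j}\gamma_je_j$, where the $\gamma_j$ are standard Gaussians independent of each other and of the sample. Suppose $\nu_j\asymp\lambda_j^\alpha$ with $1\le\alpha\le2$. Let $y=Tg_*$ and $r_0=f_0-y$. For $Cn^{-q}\le\lambda\le1$,*
$$\mathbb E\sum_i\chi(\hat\lambda_i/\lambda)^2(\mathbf v_i^\top\mathbf r_0)^2\asymp n\,\mathbb E\sum_i\chi(\hat\lambda_i/\lambda)^2\hat\lambda_i^\alpha .$$
*The constants may also depend on $\|g_*\|$ and on those in $\nu_j\asymp\lambda_j^\alpha$.*

The proof is in Appendix A.4. In the setting of Proposition 2.2 we have $\alpha=1+2/d$, which is close to the observed value $1$ in high dimension.

## 4 Exact Optimization Theory for Wide Neural Networks

Write $\tau=\eta t$. Let $V(t)$ be the sampling term for $\psi(s)=(1-\eta s)^t$ and $\lambda=1/\tau$. In the setting of Proposition 2.2 it is a trace:
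$$V(t)=\frac{\|g\|^2}n\operatorname{tr}\big[(I-\eta T)^{2t}T^2\big].$$

**Theorem 4.1** (Training curve). *For every $y\in L^2(\mu)$ and $1\le\tau\le cn^q$,*
$$\mathbb E\mathcal L_n(t)=\Big(1+O\Big(\frac1{\log(n^q/\tau)}\Big)\Big)\big(\mathcal L_\infty(t)+V(t)\big),\qquad V(t)\asymp\frac{\|(T+1/\tau)^{-1}y\|^2}{n\,\tau^{2-1/q}} .$$

*Proof.* For $s\in[0,1]$ we have $(1-\eta s)^t\ge e^{-2s/\lambda}$. Lemmas 3.2 and 3.4 therefore give $V\asymp\theta b^2$, which is the second claim. The same inequality gives $\|y_{\le M\lambda}\|\le e^{2M}\sqrt P$. By (2),
$$\sqrt\theta\,(\rho+\sigma)\le C\big(\sqrt\theta\,e^{2M}+M^{-1}+\sqrt\theta\big)\sqrt{P+V}.$$
Choose $M=\frac18\log(1/\theta)$. Since $\theta\asymp(\tau/n^q)^{1/q}$, we obtain
$$\sqrt\theta\,(\rho+\sigma)\le\frac{C\sqrt{P+V}}{\log(n^q/\tau)}.\tag{3}$$
Theorem 3.3 completes the proof. ∎

Since $\|g\|\ge\|y\|/2$, all labels satisfy $\mathbb E\mathcal L_n(t)\ge c\|y\|^2n^{-1}\tau^{-(2-1/q)}$ in this range. This holds even when $y$ is the top eigenfunction and $\mathcal L_\infty$ decays exponentially.

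*Remark.* Momentum does not remove the polynomial tail. Suppose the residual is $p_t(K)\mathbf y$ for a polynomial of degree at most $t$, with $p_t(0)=1$ and $|p_t|\le1$ on $[0,1]$. Markov's inequality $|p_t'|\le2t^2$ gives $p_t\ge1/2$ on $[0,1/(4t^2)]$. By Theorem 3.5(a), the expected loss is at least $c\|y\|^2n^{-1}t^{-(4-2/q)}$ for $1\le t^2\le cn^q$.

**Time complexity.** Let $t_\varepsilon$ be the first step at which $\mathbb E\mathcal L_n(t)\le\varepsilon$.

**Corollary 4.2.** *Let $y\ne0$ be a finite combination of the $e_j$, and allow constants to depend on $y$. For large $n$ and $Cn^{-2q}\le\varepsilon\le c$,*
$$\eta\,t_\varepsilon\asymp\log(1/\varepsilon)+(n\varepsilon)^{-q/(2q-1)} .$$

*Proof.* Here $\|g\|\asymp1$ and $e^{-4\tau}\|y\|^2\le\mathcal L_\infty(t)\le e^{-c\tau}\|y\|^2$. Apply Theorem 4.1 with $\tau$ a small, and then a large, constant multiple of the right-hand side. The bounds on $\varepsilon$ put both values in the range of that theorem. The expected loss exceeds $\varepsilon$ at the first value and is below $\varepsilon$ at the second. It is nonincreasing in $t$, so the claim follows. ∎

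For such labels, the order of the number of steps needed for a given accuracy *decreases* as the dataset grows. Bounds through the smallest eigenvalue suggest the opposite.

## 5 Consequences for Generalization

**Theorem 5.1** (Test curve). *For every $y\in L^2(\mu)$ and $1\le\tau\le cn^q$,*
$$\mathbb E\mathcal L_{\rm test}(t)\ge\Big(1-\frac C{\log(n^q/\tau)}\Big)\big(\mathcal L_\infty(t)+V(t)\big).$$
*If also $\tau\le c(n/\log n)^q$, the matching upper bound holds with factor $1+C/\log(n^q/\tau)$.*

The proof is in Appendix A.5. In particular, no deterministic stopping time with $1\le\tau\le cn^q$ gives expected test loss below a constant times $\|y\|^2n^{-2q}$. Over this time range, the saturation found in the two models of [22] holds for every kernel and distribution satisfying Assumption 2.1, and for every nonzero target.

## 6 Conclusion and Limitations

Sampling moves label energy from the leading eigenfunctions to the later sample eigenvectors, in proportion to their squared eigenvalues. This produces Label-NTK alignment, fixes its constant, and determines the late training curve for smooth labels.

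**Limitations.** Our results concern expectations of sums over spectral windows, not single projections. They do not resolve eigenvalues below order $n^{-q}$, where the close pairs of [18] matter. Sections 4 and 5 concern the infinite-width dynamics.

We ran no experiments, and which term of (1) dominates on a given dataset is an empirical question. Formula (1) offers a test: at a fixed eigenvalue of the normalized matrix, the population term grows linearly with the batch size, while the sampling term does not change.

## References

1. T. W. Anderson. Asymptotic theory for principal component analysis. *Ann. Math. Statist.*, 1963.
2. S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.
3. F. Bauer, S. Pereverzev, L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 2007.
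4. A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
5. B. Bordelon, A. Atanasov, C. Pehlevan. A dynamical model of neural scaling laws. *ICML*, 2024.
6. B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
7. M. Braun, J. Buhmann, K.-R. Müller. On relevant dimensions in kernel feature spaces. *JMLR*, 2008.
8. C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
9. H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*, 2021.
10. J. Dauxois, A. Pousse, Y. Romain. Asymptotic theory for the principal component analysis of a vector random function. *J. Multivariate Anal.*, 1982.
11. S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
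12. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
13. M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, 2023.
14. D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.
15. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.
16. J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.
17. Y. Li, W. Gan, Z. Shi, Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.
18. R. Marreddy, C. Liu. Label-NTK alignments and a tighter convergence bound in the NTK regime. arXiv:2605.25275, 2026.
19. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
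20. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
21. M. Velikanov, D. Kuznedelev, D. Yarotsky. A view of mini-batch SGD via generating functions. *ICLR*, 2023.
22. M. Velikanov, M. Panov, D. Yarotsky. Generalization error of spectral algorithms. *ICLR*, 2024.
23. M. Velikanov, D. Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.

## A Proofs

Define $S:\mathcal H\to L^2(\mu)$ by $Sh=\langle\phi(\cdot),h\rangle$. Let $\hat Sh$ be the vector of sample values of $Sh$, in the space $(\mathbb R^n,\|\cdot\|_n)$. The adjoints are $S^*u=\mathbb E[u\phi]$ and $\hat S^*\mathbf a=\frac1n\sum_ia_i\phi(x_i)$. Thus
$$T=SS^*,\qquad\Sigma=S^*S,\qquad K=\hat S\hat S^*,\qquad\hat\Sigma:=\hat S^*\hat S .$$
Spaces are complexified where needed. Appendices A.1–A.3 do not use Assumption 2.1, and their constants are absolute unless marked.

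### A.1 Proof of Lemma 3.2

(a) Apply Cauchy's formula on the triangle with vertices $-\lambda$ and $2\pm i(2+\lambda)$. Then $d|\omega|=|1-\eta z|^t|dz|/(2\pi)$. Every $s\in[0,1]$ has distance at least $(s+\lambda)/2$ from the contour, so $D(z)\le3+|z+\lambda|/\lambda$.

On the slanted sides, $z=-\lambda+r(1\pm i)$ with $0\le r\le2+\lambda$. Put $u=\eta r/(1+\eta\lambda)\le3/4$. Then
$$|1-\eta z|^2=(1+\eta\lambda)^2\big(1-2u(1-u)\big)\le(1+\eta\lambda)^2e^{-u/2},$$
so $|1-\eta z|^t\le e^{1-r/(8\lambda)}$. On the vertical side the modulus is largest at the corners, so $|1-\eta z|^t\le e^{1-1/(4\lambda)}$ there. Integrating gives $\int D^3d|\omega|\le C\lambda$.

(b) We use the Helffer–Sjöstrand construction. Let $\tilde\chi(u+iv)$ be $\sum_{k\le3}\chi^{(k)}(u)(iv)^k/k!$ times a smooth cutoff in $v$ equal to $1$ near $0$. Then $\tilde\chi$ has compact support and $|\bar\partial\tilde\chi|\le C_\chi|v|^3$. The Cauchy–Pompeiu formula gives
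$$\chi(s/\lambda)=\frac\lambda\pi\int\frac{\bar\partial\tilde\chi(w)}{s-\lambda w}\,du\,dv,\qquad w=u+iv .$$
On the support, $D(\lambda w)\le2+|w+1|+|w+1|/|v|\le C_\chi/|v|$. The claim follows. ∎

### A.2 The inverse of the sample covariance

Controlling $\hat\Sigma$ in operator norm would cost a logarithm. We need only one direction at a time. For that we use successive corrections on fresh batches, an idea from multilevel Monte Carlo (see [14]).

**Lemma A.1.** *If $n\ge36\,\Gamma(\lambda)$, then every deterministic $\zeta\in\mathcal H$ satisfies*
$$\mathbb E\|(\hat\Sigma+\lambda)^{-1/2}\zeta\|^2\le19\,\|(\Sigma+\lambda)^{-1/2}\zeta\|^2 .$$

*Proof.* Suppose $\zeta=\hat S^*\mathbf a+r$. For every $h$, Cauchy–Schwarz gives
$$|\langle\zeta,h\rangle|^2\le\big(\|\mathbf a\|_n^2+\|r\|^2/\lambda\big)\langle h,(\hat\Sigma+\lambda)h\rangle .$$
Hence $\|(\hat\Sigma+\lambda)^{-1/2}\zeta\|^2\le\|\mathbf a\|_n^2+\|r\|^2/\lambda$. It remains to construct a good pair $(\mathbf a,r)$.

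Let $s_l=2^l\lambda$, and let $\Pi_l$ be the spectral projection of $\Sigma$ for $[s_l,\infty)$. Let $L\ge0$ be the first index with $\Pi_L=0$. For $l<L$ we have $N(s_l)\ge\mathbb E\ell_{s_l}\ge1/2$, so $L\le2\Gamma(\lambda)$. Choose disjoint batches $J_0,\dots,J_{L-1}\subset[n]$ of sizes
$$n_l=\lceil16N(s_l)+2^{-l-2}n\rceil .$$
This is possible because the sizes sum to at most $18\Gamma(\lambda)+n/2\le n$.

Starting from $\zeta_0=\zeta$, define
$$u_l=S\Sigma^{-1}\Pi_l\zeta_l,\qquad\zeta_{l+1}=\Pi_l\zeta_l-\frac1{n_l}\sum_{i\in J_l}u_l(x_i)\phi(x_i),\qquad U_l=\mathbb E\|(\Sigma+s_l)^{-1/2}\zeta_l\|^2 .$$
The spectral theorem gives
$$\mathbb E\|u_l\|^2\le2U_l,\qquad\mathbb E\|(I-\Pi_l)\zeta_l\|^2\le2s_lU_l .$$
Since $S^*u_l=\Pi_l\zeta_l$, the vector $\zeta_{l+1}$ is a centered i.i.d. average given the earlier batches. Therefore $U_{l+1}\le N(s_l)\,\mathbb E\|u_l\|^2/n_l\le U_l/8$.

Set $a_i=(n/n_l)u_l(x_i)$ for $i\in J_l$, and $a_i=0$ outside the batches. Telescoping gives $\zeta=\hat S^*\mathbf a+r$ with $r=\sum_{l=0}^L(I-\Pi_l)\zeta_l$. Finally,
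$$\mathbb E\|\mathbf a\|_n^2\le\sum_l2^{l+3}8^{-l}U_0\le\tfrac{32}3U_0,\qquad(\mathbb E\|r\|^2)^{1/2}\le\sum_l\sqrt{2\lambda4^{-l}U_0}\le\sqrt{8\lambda U_0}.$$
Since $32/3+8<19$, the lemma follows. ∎

Now let $n\ge\max\{4,288\,\Gamma(\lambda)\}$, and split the sample into four blocks of size at least $n/8$. The sample covariance $\hat\Sigma_J$ of any block $J$ satisfies $\hat\Sigma+\lambda\succeq(\hat\Sigma_J+\lambda)/8$. Suppose a random vector $\zeta$ depends only on the points outside $J$. Conditioning on those points and applying Lemma A.1 gives
$$\mathbb E\|(\hat\Sigma+\lambda)^{-1/2}\zeta\|^2\le8\,\mathbb E\|(\hat\Sigma_J+\lambda)^{-1/2}\zeta\|^2\le152\,\mathbb E\|(\Sigma+\lambda)^{-1/2}\zeta\|^2.\tag{4}$$
This inequality separates the sampling noise from the sample eigenvectors.

### A.3 Proof of Theorem 3.3

Write $N=N(\lambda)$ and $\beta=\mathbb E[g^2\ell_\lambda]$, so that $\sqrt\theta\,\sigma=\lambda\sqrt{N\beta}/n$. Note that $\theta\le1$.

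**Step 1: an exact expansion.** For $u\in L^2(\mu)$, let $\xi(u)=\hat S^*\mathbf u-S^*u$, a centered i.i.d. average. Put $g_z=(T-z)^{-1}y$. Evaluating $y=SS^*g_z-zg_z$ on the sample gives $\mathbf y=(K-z)\mathbf g_z-\hat S\xi(g_z)$. Hence
$$(K-z)^{-1}\mathbf y=\mathbf g_z-\hat S(\hat\Sigma-z)^{-1}\xi(g_z).\tag{5}$$
By the resolvent identity,
$$(\hat\Sigma-z)^{-1}\xi(g_z)=(\Sigma-z)^{-1}\xi(g)+(\hat\Sigma-z)^{-1}\zeta_z,$$
where
$$\zeta_z=\xi(g_z-g)-(\hat\Sigma-\Sigma)(\Sigma-z)^{-1}\xi(g).$$
Integrate against $\omega$. The integrals converge in mean square, because each resolvent has norm at most $D(z)/\lambda$. We obtain
$$\psi(K)\mathbf y=\mathbf Z-\hat SR,\qquad Z=\psi(T)y-S\psi(\Sigma)\xi(g),\qquad R=\int(\hat\Sigma-z)^{-1}\zeta_z\,\omega(dz).\tag{6}$$

**Step 2: the remainder.** Split each of the centered sums $\xi(g_z-g)$, $\xi(g)$ and $\hat\Sigma-\Sigma$ over the four blocks. This writes $\zeta_z$ as $4+16$ pieces, each depending on at most two blocks. We claim that each piece $\zeta$ satisfies
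$$\big(\mathbb E\|(\Sigma+\lambda)^{-1/2}\zeta\|^2\big)^{1/2}\le CD^2\sqrt\theta\,(\rho+\sigma)/\lambda,\qquad D=D(z).\tag{7}$$

For a piece of $\xi(g_z-g)$, the left side is at most $\sqrt\theta\,\|g_z-g\|$. Since $g_z-g=(z+\lambda)(T-z)^{-1}(T+\lambda)^{-1}y$, we have $\|g_z-g\|\le D^2\rho/\lambda$. This proves (7) for these pieces.

For the other pieces, put
$$\tilde\phi_i=(\Sigma+\lambda)^{-1/2}\phi(x_i),\qquad Q=\Sigma(\Sigma+\lambda)^{-1},\qquad G=(\Sigma+\lambda)(\Sigma-z)^{-1},$$
$$X_i=\tilde\phi_i\otimes\tilde\phi_i-Q,\qquad Y_k=g(x_k)\tilde\phi_k-\mathbb E[g(x_k)\tilde\phi_k].$$
The $X_i$ and $Y_k$ are centered. Since $\|\tilde\phi_i\|^2\le N$ and $\|Q\|\le\min\{1,N\}$,
$$\|X_i\|\le N,\qquad\mathbb EX_i^2\preceq NQ\preceq NI,\qquad\mathbb E\|Y_k\|^2\le\beta,\qquad\|G\|\le D .$$
Up to sign, $(\Sigma+\lambda)^{-1/2}\zeta=n^{-2}\sum_{i,k}X_iGY_k$, where $i$ and $k$ each run over one block. We bound three parts of this sum.

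- *Terms with $i\ne k$.* Each has second moment at most $ND^2\beta$. Two such terms are orthogonal unless their index sets $\{i,k\}$ coincide. This part has second moment at most $2ND^2\beta/n^2$.
- *The mean of the terms with $i=k$.* For a unit vector $w$, we have $|\mathbb E\langle X_iw,GY_i\rangle|\le\sqrt N\,D\sqrt\beta$. This part has squared norm at most $ND^2\beta/n^2$.
- *The centered terms with $i=k$.* They are independent. This part has second moment at most $N^2D^2\beta/n^3\le ND^2\beta/n^2$.

Since $N\beta/n^2=\theta\sigma^2/\lambda^2$, claim (7) follows.

Next, $\|(\hat\Sigma+\lambda)^{1/2}(\hat\Sigma-z)^{-1}\zeta\|\le D\|(\hat\Sigma+\lambda)^{-1/2}\zeta\|$. Apply (4) and (7) to each piece, and then Minkowski's inequality in $z$. This gives
$$\big(\mathbb E\|\hat SR\|_n^2\big)^{1/2}\le\big(\mathbb E\|(\hat\Sigma+\lambda)^{1/2}R\|^2\big)^{1/2}\le CB\sqrt\theta\,(\rho+\sigma).\tag{8}$$

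**Step 3: the main term in $L^2(\mu)$.** The bound $|\psi(s)|\le B\lambda/(s+\lambda)$ implies
$$|\langle\phi(x),\psi(\Sigma)\phi(x')\rangle\,g(x')|\le B\lambda\sqrt{N\ell_\lambda(x')}\,|g(x')|.\tag{9}$$
The right side has $L^2(\mu)$ norm $nB\sqrt\theta\,\sigma$.

The coefficient of $S\psi(\Sigma)\xi(g)$ on $e_j$ is $\lambda_j\psi(\lambda_j)$ times the centered sample mean of $ge_j$. That mean has variance $(c_j-\langle g,e_j\rangle^2)/n$. Therefore
$$\mathbb E\|Z\|^2=P+V-m^2/n,\qquad m=\|T\psi(T)g\| .$$
We have $m\le\sqrt P$. Integrating (9) in $x'$ also gives $m\le nB\sqrt\theta\,\sigma$. Hence
$$0\le\sqrt{P+V}-(\mathbb E\|Z\|^2)^{1/2}\le m/n\le B\sqrt\theta\,\sigma.\tag{10}$$

**Step 4: the main term on the sample.** By symmetry, $\mathbb E\|\mathbf Z\|_n^2=\mathbb EZ(x_1)^2$. Let $Z'$ be the function obtained when $x_1$ is replaced by an independent copy $x_1'$. Then $\mathbb EZ'(x_1)^2=\mathbb E\|Z\|^2$, and
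$$Z'(x_1)-Z(x_1)=\frac1n\big\langle\phi(x_1),\psi(\Sigma)\big(g(x_1)\phi(x_1)-g(x_1')\phi(x_1')\big)\big\rangle .$$
By (9), this difference has root mean square at most $2B\sqrt\theta\,\sigma$. Together with (6), (8) and (10), this proves the theorem. ∎

### A.4 Proofs of Theorems 3.5 and 3.6

**Lemma A.2.** *Let $f_0$ be as in Theorem 3.6. Let $\chi_1\in C_c^\infty(0,\infty)$ have no zero on $[\delta,1]$. For $Cn^{-q}\le\lambda\le1$,*
$$\mathbb E\|\chi_1(K/\lambda)\mathbf f_0\|_n^2=(1+O(\sqrt\theta))\sum_j\chi_1(\lambda_j/\lambda)^2\nu_j\asymp\lambda^{\alpha-1/q}.$$
*The constants also depend on $\chi_1$ and on those in $\nu_j\asymp\lambda_j^\alpha$.*

*Proof.* Condition on $f_0$ and use it as the label function. By Theorem 3.3 and (2), the conditional root mean square differs from $\sqrt P$ by at most $C\sqrt\theta\,b$.

Now average over $f_0$. Lemma 3.4 gives $\mathbb EP=\sum_j\chi_1(\lambda_j/\lambda)^2\nu_j\asymp\lambda^{\alpha-1/q}$. Since $1\le\alpha\le2$,
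$$\mathbb Eb^2\le C\sum_j\frac{\lambda^2\lambda_j^\alpha}{(\lambda_j+\lambda)^2}\le C\lambda^\alpha\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le C\lambda^{\alpha-1/q}.$$
The triangle inequality in mean square finishes the proof. ∎

Take $\nu_j=\lambda_j$, so that $\mathbf f_0$ has covariance $nK$ given the sample, and take $\chi_1(s)=\sqrt s\,\chi(s)$. The lemma becomes
$$\mathbb E\sum_i\chi(\hat\lambda_i/\lambda)^2\hat\lambda_i^2=(1+O(\sqrt\theta))\,W,\qquad W:=\sum_j\chi(\lambda_j/\lambda)^2\lambda_j^2\asymp\lambda^{2-1/q}.\tag{11}$$

**Proof of Theorem 3.5(a).** Fix $\chi_0\in C_c^\infty(\mathbb R)$ with $0\le\chi_0\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $F(s)=(\mathbb E\|\chi_0(K/s)\mathbf y\|_n^2)^{1/2}$. Let $M$ be a large constant. Consider scales $\lambda\le1/(2M)$ at which $\theta$ is sufficiently small in terms of $M$. There are two cases.

- Suppose $\|y_{\le M\lambda}\|\le b/M$. Then $\rho\le2b/M$ by (2). Theorem 3.3 and Lemma 3.4 give $F(\lambda)\ge\sqrt\theta\,b\,(c-C/M-C\sqrt\theta)\ge\frac c2\sqrt\theta\,b$.
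- Otherwise, apply Theorem 3.3 at scale $M\lambda$. The population term there exceeds $b^2/M^2$. Passing to this scale does not increase $\theta$, and it multiplies $b$ by at most $M$. Hence $F(M\lambda)\ge b/M-C\sqrt\theta\,Mb\ge b/(2M)$.

In both cases, using $\|g\|\ge\|y\|/2$,
$$\mathbb E\sum_{\hat\lambda_i\le2M\lambda}(\mathbf v_i^\top\mathbf y)^2\ge c\,n\theta b^2\ge c'\lambda^{2-1/q}\|y\|^2 .$$
Renaming $2M\lambda$ as $\lambda$ gives the first inequality.

For the second, note that $\sum_{\hat\lambda_i\le\lambda}\hat\lambda_i^2\le2\lambda^2\operatorname{tr}[\hat\Sigma(\hat\Sigma+\lambda)^{-1}]$. The trace is concave in $\hat\Sigma$, so its expectation is at most $\mathbb E\ell_\lambda\le A\lambda^{-1/q}$. ∎

**Proof of Theorem 3.5(b).** Apply Theorem 3.3 with $\psi(s)=\chi(s/\lambda)$. By the definitions and (2),
$$\frac{nV}W=\int g^2d\mu_\lambda,\qquad\frac{nP}W\le C\kappa,\qquad\frac{n\theta(\rho+\sigma)^2}W\le C\Big(\frac{\rho^2}{\lambda^2}+\theta\|g\|^2\Big).$$
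We have $g_*-g=\lambda(T+\lambda)^{-1}g_*$. This tends to $0$ in $L^2(\mu)$ as $\lambda\to0$, because $g_*\perp\ker T$. Moreover $\rho/\lambda\le\|g_*-g\|$, $\theta\le C\kappa$, and $d\mu_\lambda/d\mu\asymp1$.

The numerator of $\mathcal A_\lambda$ is therefore $W\big(\int g_*^2d\mu_\lambda+o(1)\big)$. The denominator is $W(1+o(1))$ by (11). ∎

**Proof of Theorem 3.6.** Since $f_0$ is centered and independent of the sample, the contributions of $f_0$ and $y$ add. The first is of order $n\lambda^{\alpha-1/q}$ by Lemma A.2. The second is at most $Cnb^2\le Cn\lambda^2\|g_*\|^2$ by Theorem 3.3 and (2), and $\lambda^2\le\lambda^{\alpha-1/q}$.

The right side of the claim is also of order $n\lambda^{\alpha-1/q}$. This follows from (11), since $\hat\lambda_i\asymp\lambda$ in the window. ∎

### A.5 Proof of Theorem 5.1

Let $\psi(s)=(1-\eta s)^t$ and $\varphi(s)=(1-\psi(s))/s$. Then $f_t=S\hat S^*\varphi(K)\mathbf y$. Since $\psi(0)=1$, we have $\varphi(s)=-\int z^{-1}(s-z)^{-1}\omega(dz)$. Applying $\hat S^*$ to (5) gives
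$$\hat S^*(K-z)^{-1}\mathbf y=S^*g_z-z(\hat\Sigma-z)^{-1}\xi(g_z).$$
Integrate against $-z^{-1}\omega(dz)$ and apply $S$. With $Z$ and $R$ as in (6), the result is
$$y-f_t=Z-SR .$$

**Lower bound.** Write $Z$ as $\psi(T)y$ plus one centered term for each block. These five terms are orthogonal in mean square, and each depends on at most one block. Since $\|(\Sigma+\lambda)^{-1/2}S^*\|\le1$, inequality (4) gives
$$\mathbb E\|(\hat\Sigma+\lambda)^{-1/2}S^*Z\|^2\le C\,\mathbb E\|Z\|^2 .$$
By Cauchy–Schwarz and (8),
$$|\mathbb E\langle SR,Z\rangle|=|\mathbb E\langle R,S^*Z\rangle|\le C\sqrt\theta\,(\rho+\sigma)\,(\mathbb E\|Z\|^2)^{1/2}.$$
Pairing $Z-SR$ with $Z$ yields
$$(\mathbb E\mathcal L_{\rm test}(t))^{1/2}\ge(\mathbb E\|Z\|^2)^{1/2}-C\sqrt\theta\,(\rho+\sigma).$$
Now apply (10) and (3).

**Upper bound.** We use the following case of the intrinsic-dimension Bernstein inequality ([20, Theorem 7.7.1]; see [19] for Hilbert spaces). Let $X_1,\dots,X_k$ be i.i.d. centered self-adjoint operators with $\|X_i\|\le N$ and $\mathbb EX_i^2\preceq NQ$, where $0\preceq Q\preceq I$ is trace class. If $k\ge CN$, then
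$$\Pr\Big(\Big\|\frac1k\sum_iX_i\Big\|>\frac12\Big)\le C\,\frac{\operatorname{tr}Q}{\|Q\|}\,e^{-ck/N}.$$

Apply this to the operators $X_i$ of Appendix A.3 on a block $J'$. Here $\operatorname{tr}Q\le N$. Also $\|Q\|\ge\delta/2$, since the proof of Lemma 3.4 at scale $1$ shows that $T$ has an eigenvalue at least $\delta$.

Put $\Lambda_{J'}=\|\Sigma^{1/2}(\hat\Sigma_{J'}+\lambda)^{-1}\Sigma^{1/2}\|$. It is at most $2$ outside the exceptional event, and always at most $1/\lambda$. For $\tau\le c(n/\log n)^q$, it follows that
$$\mathbb E\Lambda_{J'}\le2+C\lambda^{-1}Ne^{-c'n/N}\le C .$$

Each piece $\zeta$ in Step 2 of Appendix A.3 leaves two blocks $J,J'$ unused, and
$$\|S(\hat\Sigma-z)^{-1}\zeta\|^2\le64\,D(z)^2\,\Lambda_{J'}\,\|(\hat\Sigma_J+\lambda)^{-1/2}\zeta\|^2 .$$
The last two factors are independent. By (4), (7) and Minkowski's inequality, $(\mathbb E\|SR\|^2)^{1/2}\le C\sqrt\theta\,(\rho+\sigma)$. The upper bound follows from (10) and (3). ∎
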